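\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\dc}{d_{\mathrm{cvx}}}
\newcommand{\toD}{\stackrel{D}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Stochastic Gradient Descent with Arbitrary Averaging Weights:\\
Lindeberg--Feller Theorem and Optimal Berry--Esseen Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of stochastic gradient descent (SGD) is usually a weighted average of its iterates. Wei, Zhu and Wu showed that an average with nonnegative weights is asymptotically normal if the largest standardized influence $m_n$ of one observation tends to zero, and that this condition is necessary in a quadratic model with additive noise. We treat real weights, nonlinear gradients and step sizes of order $i^{-\alpha}$ for every $0<\alpha<1$. Under two moments, for strongly convex objectives with nondegenerate non-Gaussian noise, we prove that $m_n\to0$ is equivalent to the R\'enyi-mixing central limit theorem for the average centered at its mean. Under higher moments and a locally Lipschitz Hessian, $m_n$ is also the rate: the convex distance to the Gaussian law with the same mean and covariance is at most $Cm_n$, with one constant for all weights, and this order is optimal. We also find the exact condition under which the mean may be replaced by the minimizer.
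\end{abstract}

\section{Introduction}

Stochastic gradient descent minimizes an expected loss while reading each observation once \citep{RM}. Its iterates are noisy, so they are commonly averaged. The uniform average is asymptotically normal and efficient \citep{Ruppert,PJ}. Suffix averages \citep{RSS} and polynomial-decay averages \citep{ShamirZhang} discount the early iterates, and extrapolation leads to weights of both signs. For inference one needs to know which averages are approximately Gaussian, and how accurate the approximation is.

The closest earlier work is that of \citet{WZW}. For step sizes $\eta i^{-\alpha}$ with $1/2<\alpha<1$ and nonnegative weights, their main theorem gives a central limit theorem (CLT) under a negligibility condition, which we write as $m_n\to0$. They prove the converse for a quadratic loss with additive noise, where the average is a sum of independent vectors. They give no rate.

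We strengthen this theorem in three ways, each for all real weights and all $0<\alpha<1$. First, we prove a Lindeberg--Feller theorem for general losses (Theorem~\ref{thm:LF}). Its converse part assumes either that each fixed iterate has negligible weight or that the convergence is mixing, and an example shows that one cannot drop both. Second, we prove a Berry--Esseen bound $Cm_n$ over convex sets, with no logarithmic factor and with $C$ independent of the weights (Theorem~\ref{thm:BE}). Third, we characterize the problems for which $m_n\to0$ implies the CLT centered at the minimizer (Theorem~\ref{thm:center}).

\medskip
\noindent\textbf{Related Works.} CLTs for regular families of weights appear in \citet{DR} and \citet{DK}. Work on rates has concentrated on the uniform average and the last iterate; see \citet{KS} and \citet{ZX} for Wasserstein bounds. For the uniform average of nonlinear SGD, centered at the minimizer, \citet{SZ22} and \citet{Shesh} obtain the order $n^{1/2-\alpha}$ in convex distance. \citet{BNS} show that the bias makes this order unavoidable. \citet{BMNS} reach $n^{-1/2}$ for uniform averages of linear recursions with bounded, possibly nonsymmetric, coefficients and $\alpha\ge1/2$. With the exact mean and covariance, our bound gives $n^{-1/2}$ for nonlinear SGD, every $0<\alpha<1$ and all weights of size $O(1/n)$. We know of no earlier Berry--Esseen bound for SGD that is uniform in the weights, and of no earlier converse for nonlinear gradients.

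Several ideas in the proofs are borrowed. The use of Cram\'er's decomposition theorem for the converse is due to \citet{WZW}. We resample single observations as in \citet{Wu05}, \citet{Chatterjee} and \citet{SZ25}, and we bound the convex distance in terms of itself as in \citet{Gotze} and \citet{SY}. The cancellation of third-order terms by symmetry comes from \citet{FK}. \citet{CYZ} removed the logarithm from that argument by separating small and large increments, as we do. Our contribution is a set of estimates for the nonlinear part of SGD that hold for all weights at once.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to particular schemes, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

\section{Gaussian Approximation for Weighted SGD}\label{sec:main}

\subsection{Overview}

Let $x^*$ minimize $F(x)=\E f(x,\xi)$ over $\R^d$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. From a deterministic point $x_0$ define
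\[
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \tilde x_n=\sum_{k=1}^n w_{n,k}x_k ,
\]
where the $w_{n,k}$ are deterministic real numbers with $\sum_k w_{n,k}=1$. Put $\zeta=\nabla f(x^*,\xi)$, $A=\nabla^2F(x^*)$, $S=\E\zeta\zeta^\top$ and
\[
Y_i^k=\prod_{j=i+1}^k(\I-\eta_jA),\qquad
\Phi_{n,i}=\eta_i\sum_{k=i}^n w_{n,k}Y_i^k,\qquad
V_n=\sum_{i=1}^n\Phi_{n,i}S\Phi_{n,i}.
\]
The theorem of \citet{WZW} relates the condition $\max_i|V_n^{-1/2}\Phi_{n,i}|\to0$ to the CLT
\begin{equation}\label{clt*}
V_n^{-1/2}(\tilde x_n-x^*)\toD\N(0,\I).
\end{equation}
We work with scalar quantities that do not involve the loss:
\[
\phi_{n,i}=\eta_i\sum_{k=i}^n w_{n,k}\prod_{j=i+1}^k(1-\eta_j),\qquad
\sigma_n^2=\sum_{i=1}^n\phi_{n,i}^2,\qquad
m_n=\max_{i\le n}\frac{|\phi_{n,i}|}{\sigma_n}\in[n^{-1/2},1].
\]
By Lemma~\ref{lem:coef}, the eigenvalues of $V_n$ are of order $\sigma_n^2$, and $\max_i|V_n^{-1/2}\Phi_{n,i}|$ is of order $m_n$. Their condition is therefore equivalent to
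\begin{equation}\label{L}
m_n\to0. \tag{L}
\end{equation}
By the same lemma, \eqref{L} implies that each fixed iterate has negligible weight:
\begin{equation}\label{H}
w_{n,k}/\sigma_n\to0\quad\text{for every fixed }k. \tag{H}
\end{equation}

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_p=(\E|X|^p)^{1/p}$, $\|X\|=\|X\|_2$ and $\F_i=\sigma(\xi_1,\dots,\xi_i)$. The convex distance $\dc$ between two laws is the supremum of the difference of their values on convex Borel sets. Convergence in distribution is \emph{mixing} \citep{Renyi} if it holds, with the same limit, conditionally on every event of positive probability in $\bigcup_N\F_N$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the loss, the law of $\xi$, $d$, $x_0$ and the step sizes. They never depend on the weights, on $n$, or on other time indices.

\subsection{Main Results}

The first three assumptions are in force throughout.

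\begin{assumption}\label{as1}
$F$ is continuously differentiable and $\mu$-strongly convex, with $\mu>0$, and $\nabla F$ is differentiable at the point $x^*$.
\end{assumption}

\begin{assumption}\label{as2}
$\E\nabla f(x,\xi)=\nabla F(x)$ for all $x$, the matrix $S$ is positive definite, and with $p=2$,
\begin{equation}\label{mom}
\|\zeta\|_p<\infty,\qquad \|\nabla f(x,\xi)-\nabla f(x',\xi)\|_p\le C|x-x'|\quad\text{for all }x,x'.
\end{equation}
\end{assumption}

\begin{assumption}\label{as3}
$\eta_i\asymp i^{-\alpha}$ for some $0<\alpha<1$.
\end{assumption}

Let $Z_n=V_n^{-1/2}(\tilde x_n-\E\tilde x_n)$. We call the noise \emph{nondegenerate} if there is no $x$ at which $\nabla f(x,\xi)$ is almost surely constant.

\begin{theorem}\label{thm:LF}
Fix any starting point $x_0$.
\begin{enumerate}
\item[(i)] If \eqref{L} holds, or if \eqref{H} holds and $\zeta$ is Gaussian, then $Z_n\toD\N(0,\I)$ and the convergence is mixing.
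\item[(ii)] If \eqref{H} holds, $\zeta$ is not Gaussian and $Z_n\toD\N(0,\I)$, then \eqref{L} holds.
\item[(iii)] If the noise is nondegenerate and $Z_n\toD\N(0,\I)$ in the mixing sense, then \eqref{H} holds.
\end{enumerate}
Hence, for nondegenerate noise, the mixing CLT is equivalent to \eqref{L} when $\zeta$ is not Gaussian, and to \eqref{H} when $\zeta$ is Gaussian.
\end{theorem}

The rate requires more regularity, although $f(\cdot,\xi)$ still need not be twice differentiable.

\begin{assumption}\label{as4}
$\nabla^2F$ exists and is Lipschitz in a neighborhood of $x^*$, and \eqref{mom} holds with $p=\max(8,2/\alpha)$.
\end{assumption}

\begin{theorem}\label{thm:BE}
Let Assumption~\ref{as4} hold and put $\Sigma_n=\mathrm{Cov}(\tilde x_n)$. There is a constant $C$ such that, for all $n$ and all real weights,
\begin{equation}\label{BE}
\dc\big(\tilde x_n,\ \N(\E\tilde x_n,\Sigma_n)\big)\le Cm_n
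\end{equation}
and
\begin{equation}\label{BE*}
\dc\big(\tilde x_n,\ \N(x^*,V_n)\big)\le C(m_n+\tau_n),\qquad
\tau_n=\frac1{\sigma_n}\sum_{i=1}^n\eta_i|\phi_{n,i}|.
\end{equation}
If $\alpha>1/2$, then $m_n+\tau_n\lesssim m_n^{2\alpha-1}$.
\end{theorem}

\begin{remark}
The order in \eqref{BE} is optimal throughout the range of $m_n$; see Section~\ref{sec:adaptive}. The exponent $2\alpha-1$ is optimal too: uniform weights have $m_n\asymp n^{-1/2}$, and \citet{BNS} give an example in which the left side of \eqref{BE*} is then of order $n^{1/2-\alpha}$.
\end{remark}

We turn to the centering. Let $R(x)=\nabla F(x)-A(x-x^*)$ and $\beta_k=\E R(x_{k-1})$.

\begin{theorem}\label{thm:center}
Fix any starting point $x_0$.
\begin{enumerate}
\item[(i)] The CLT \eqref{clt*} holds if and only if $Z_n\toD\N(0,\I)$ and $|\E\tilde x_n-x^*|=o(\sigma_n)$.
\item[(ii)] It holds for all weights satisfying \eqref{L} if and only if $\sum_k|\beta_k|^2<\infty$.
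\item[(iii)] Suppose $|R(x)|=O(|x-x^*|^{1+\gamma})$ near $x^*$, where $0<\gamma\le1$. If $\alpha(1+\gamma)>1$, the series in (ii) converges. If $\alpha(1+\gamma)\le1$ and $\eta_i=i^{-\alpha}$, there is such a loss for which uniform weights satisfy \eqref{L} but not \eqref{clt*}.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof in \citet{WZW} uses $|R(x)|=O(|x-x^*|^2)$, so their sufficiency result is the case $\gamma=1$, $w_{n,k}\ge0$. Part (iii) shows that some hypothesis of this kind is needed. For uniform weights, the sufficiency of $\alpha(1+\gamma)>1$ goes back to \citet{PJ}.
\end{remark}

\subsection{Necessity without Mixing}

When \eqref{H} fails, the limit law involves the first few iterates, whose distribution depends on the loss away from $x^*$. Ordinary convergence then still forces \eqref{L} in two classes of problems, but not in general.

\begin{proposition}\label{prop:nec}
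\leavevmode
\begin{enumerate}
\item[(i)] Let $\nabla f(x,\xi)=A(x-x^*)+\zeta$ with $\zeta$ not Gaussian. If $Z_n\toD\N(0,\I)$, then \eqref{L} holds.
\item[(ii)] Let $w_{n,k}\ge0$ and $\nabla F(x)=A_\infty x+o(|x|)$ as $|x|\to\infty$, where $A_\infty$ has a real eigenvalue $\lambda$ with $\lambda\eta_i<1$ for all $i$. If \eqref{clt*} holds for every $x_0$, then \eqref{L} holds, whatever the law of $\zeta$.
\item[(iii)] Let $\eta_1=1$. There are a loss with nondegenerate noise and non-Gaussian $\zeta$, and weights with $m_n=1$, for which \eqref{clt*} holds for every $x_0$. The weights are nonnegative if $\eta_2\ge1$.
\end{enumerate}
\end{proposition}

Part (i) extends the converse of \citet{WZW} to real weights. Part (ii) applies to least squares with random design and to ridge-penalized logistic regression. Part (iii) shows that \eqref{H} cannot be removed from Theorem~\ref{thm:LF}(ii), nor mixing from Theorem~\ref{thm:LF}(iii).

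\section{Examples}\label{sec:ex}

The size of $m_n$ can usually be read off from the weights.

\begin{proposition}\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(i)] For all real weights, $\sigma_n\gtrsim n^{-1/2}$ and $m_n\lesssim\sqrt n\max_k|w_{n,k}|$.
\item[(ii)] For nonnegative weights, $|\phi_{n,i}|\lesssim\sqrt{\eta_i}\,\sigma_n$, and \eqref{L} is equivalent to \eqref{H}. If moreover $w_{n,k}=0$ for $k<N$, then $m_n\lesssim N^{-\alpha/2}$.
\end{enumerate}
\end{proposition}

\subsection{Polynomial-decay, Suffix and Extrapolated Averaging}

Uniform, polynomial-decay and suffix averages have $\max_k|w_{n,k}|=O(1/n)$, and so does any fixed affine combination of them. For all of these, \eqref{BE} gives the rate $n^{-1/2}$ for every $0<\alpha<1$. No smoothness of $k\mapsto w_{n,k}$ is required.

\subsection{Nonnegative Weights and the Last Iterate}

A nonnegative scheme satisfies \eqref{L} whenever $\sqrt n\,w_{n,k}\to0$ for each $k$. This includes exponential moving averages, and every nonnegative scheme with a burn-in that tends to infinity, however slowly. For the last iterate, Proposition~\ref{prop:ex}(ii) gives $m_n\lesssim n^{-\alpha/2}$ and $\sigma_n\gtrsim\sqrt{\eta_n}$. Lemma~\ref{lem:ker}(b) then gives $\tau_n\lesssim n^{-\alpha/2}$, so the rate in \eqref{BE*} is $n^{-\alpha/2}$.

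\subsection{Adaptive Averaging}\label{sec:adaptive}

Let $\eta_1=1$. The adaptive weights of \citet{WZW} are $w_{n,k}=(1+\eta_k^{-1}-\eta_{k+1}^{-1})/n$ for $k<n$ and $w_{n,n}=1/(n\eta_n)$. They give $\phi_{n,i}=1/n$, so they attain the least possible value $m_n=n^{-1/2}$. Thus \eqref{BE} gives the rate $n^{-1/2}$ despite the large last weight.

Now apply these weights to the first $N\le n$ iterates only, with $f(x,\xi)=(x-\xi)^2/2$ and $\P(\xi=\pm1)=1/2$. Then $m_n=N^{-1/2}$, and $\tilde x_n=N^{-1}\sum_{i\le N}\xi_i$ has an atom of mass of order $N^{-1/2}$. Hence \eqref{BE} cannot be improved.

\section{Discussion}\label{sec:disc}

One number, computed from the weights and the step sizes, decides whether a weighted average of SGD has Gaussian fluctuations and bounds the error of the approximation. Whether the average is centered at $x^*$ is a separate question, answered by Theorem~\ref{thm:center}. We have not treated $\alpha=1$, tracked the dependence on $d$, or optimized the moment order in Assumption~\ref{as4}. Confidence sets with the accuracy of \eqref{BE} would also need estimates of the bias and of $\Sigma_n$. Finally, for nonnegative weights and the exact schedule $\eta i^{-\alpha}$, we do not know how far beyond Proposition~\ref{prop:nec}(i) and (ii) ordinary convergence from every starting point implies \eqref{L}.

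\begin{thebibliography}{99}
\small
\bibitem[Ball(1993)]{Ball} K. Ball (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 411--420.
\bibitem[Belomestny et~al.(2026)]{BNS} D. Belomestny, A. Naumov and S. Samsonov (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
\bibitem[Butyrin et~al.(2026)]{BMNS} B. Butyrin, E. Moulines, A. Naumov and S. Samsonov (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
\bibitem[Cai et~al.(2026)]{CYZ} Z.-J. Cai, J.-C. Yang and Z.-S. Zhang (2026). Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.
\bibitem[Chatterjee(2008)]{Chatterjee} S. Chatterjee (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
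\bibitem[Cram\'er(1936)]{Cramer} H. Cram\'er (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.
\bibitem[Dereich and Kassing(2019)]{DK} S. Dereich and S. Kassing (2019). Central limit theorems for stochastic gradient descent with averaging for stable manifolds. arXiv:1912.09187.
\bibitem[Dippon and Renz(1997)]{DR} J. Dippon and J. Renz (1997). Weighted means in stochastic approximation of minima. \emph{SIAM J. Control Optim.} 35, 1811--1827.
\bibitem[Fang and Koike(2024)]{FK} X. Fang and Y. Koike (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.} 34. arXiv:2009.00339.
\bibitem[G\"otze(1991)]{Gotze} F. G\"otze (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 724--739.
\bibitem[Kong and Srikant(2026)]{KS} S. T. Kong and R. Srikant (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
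\bibitem[Polyak and Juditsky(1992)]{PJ} B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
\bibitem[Rakhlin et~al.(2012)]{RSS} A. Rakhlin, O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. \emph{Proc. ICML}.
\bibitem[R\'enyi(1958)]{Renyi} A. R\'enyi (1958). On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.} 9, 215--228.
\bibitem[Rio(2009)]{Rio} E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.
\bibitem[Robbins and Monro(1951)]{RM} H. Robbins and S. Monro (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.
\bibitem[Ruppert(1988)]{Ruppert} D. Ruppert (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical Report 781, Cornell University.
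\bibitem[Schulte and Yukich(2019)]{SY} M. Schulte and J. E. Yukich (2019). Multivariate second order Poincar\'e inequalities for Poisson functionals. \emph{Electron. J. Probab.} 24, no. 130.
\bibitem[Shamir and Zhang(2013)]{ShamirZhang} O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{Proc. ICML}.
\bibitem[Shao and Zhang(2022)]{SZ22} Q.-M. Shao and Z.-S. Zhang (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28, 1548--1576.
\bibitem[Shao and Zhang(2025)]{SZ25} Q.-M. Shao and Z.-S. Zhang (2025). Berry--Esseen bounds for functionals of independent random variables. \emph{Stochastic Process. Appl.} 183.
\bibitem[Sheshukova et~al.(2026)]{Shesh} M. Sheshukova, S. Samsonov, D. Belomestny, E. Moulines, Q.-M. Shao, Z.-S. Zhang and A. Naumov (2026). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. \emph{Proc. AISTATS}, PMLR 300, 1378--1386.
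\bibitem[Wei et~al.(2023)]{WZW} Z. Wei, W. Zhu and W. B. Wu (2023). Weighted averaged stochastic gradient descent: asymptotic normality and optimality. arXiv:2307.06915. See also: General weighted averaging in stochastic gradient descent: CLT and adaptive optimality, PMLR 300 (2026), 1198--1206.
\bibitem[Wu(2005)]{Wu05} W. B. Wu (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem[Zhang and Xie(2026)]{ZX} Y. Zhang and Q. Xie (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
\end{thebibliography}

\appendix
\section{Proof of Main Results}

We take $x^*=0$, often drop the index $n$, and set $w_k=0$ and $\Phi_k=0$ for $k>n$. Put
\begin{gather*}
\zeta_i=\nabla f(0,\xi_i),\qquad D(x,\xi)=\nabla f(x,\xi)-\nabla F(x)-\nabla f(0,\xi),\\
D_i=D(x_{i-1},\xi_i),\qquad r_i=D_i+R(x_{i-1})-\beta_i .
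\end{gather*}
By \eqref{mom}, $\nabla F$ and $R$ are Lipschitz. Also $D(x,\xi)$ is centered, vanishes at $x=0$, and is Lipschitz in $x$ for the norm $\|\cdot\|_p$. Solving the recursion $x_i=(\I-\eta_iA)x_{i-1}-\eta_i(\zeta_i+r_i+\beta_i)$ gives
\begin{equation}\label{dec}
\tilde x_n-\E\tilde x_n=-\sum_i\Phi_i(\zeta_i+r_i),\qquad
\E\tilde x_n=\eta_1^{-1}(\I-\eta_1A)\Phi_1x_0-\sum_i\Phi_i\beta_i .
\end{equation}
Let $\phi_i(\lambda)=\eta_i\sum_{k\ge i}w_k\prod_{j=i+1}^k(1-\lambda\eta_j)$. Then $\phi_i=\phi_i(1)$, and $\Phi_i$ acts as $\phi_i(\lambda)$ on the $\lambda$-eigenspace of the symmetric matrix $A\succeq\mu\I$. The weights are recovered by
\begin{equation}\label{inv}
w_k=\frac{\phi_k(\lambda)}{\eta_k}-(1-\lambda\eta_{k+1})\frac{\phi_{k+1}(\lambda)}{\eta_{k+1}},\qquad
\sum_kw_k=\frac{\phi_1(\lambda)}{\eta_1}+\lambda\sum_{k\ge2}\phi_k(\lambda).
\end{equation}

\subsection{Technical Lemmas}

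The lemmas of this subsection are proved in Appendix~\ref{app:aux}. For $c>0$ define
\[
\kappa_{i,k}=\exp\{-c(k^{1-\alpha}-i^{1-\alpha})\},\qquad (Ku)_i=\eta_i\sum_{k\ge i}\kappa_{i,k}u_k .
\]
Shifting an index by one changes $\kappa_{i,k}$ and $\eta_i$ by bounded factors. For fixed $\lambda>0$ and small $c$ we have $\prod_{j=i+1}^k|1-\lambda\eta_j|\lesssim\kappa_{i,k}$, hence $|Y_i^k|\lesssim\kappa_{i,k}$. Such upper bounds remain true when $c$ is decreased, and we do so finitely many times. Powers and absolute values of sequences are taken entrywise.

\begin{lemma}\label{lem:ker}
Fix $c>0$ and $q\ge0$. For $1\le i\le k$:
\begin{enumerate}
\item[(a)] $(k/i)^q\big(1+\sum_{j=i+1}^k\eta_j\big)\kappa_{i,k}\lesssim\kappa_{i,k}^{1/2}$.
\item[(b)] $\sum_{j\le k}\eta_j^{1+q}\kappa_{j,k}\lesssim\eta_k^q$ and $\eta_i\sum_{j\ge i}\kappa_{i,j}\lesssim1$.
\item[(c)] $K$ is bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. For $u\ge0$ we have $\sum_j\eta_j^q(Ku)_j\lesssim\sum_j\eta_j^qu_j$ and $(Ku)_i^2\lesssim(Ku^2)_i\le\eta_i\sum_ju_j^2$.
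\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:coef}
\leavevmode
\begin{enumerate}
\item[(a)] $|\Phi_i-\phi_i\I|\lesssim(K|\phi|)_i\lesssim\sqrt{\eta_i}\,\sigma_n$. For each eigenvalue $\lambda$ of $A$, $\sum_i\phi_i(\lambda)^2\asymp\sigma_n^2$ and $\max_i|\phi_i(\lambda)|\asymp m_n\sigma_n$. Hence $\sum_i|\Phi_i|^2$ and the eigenvalues of $V_n$ are of order $\sigma_n^2$, and $\max_i|V_n^{-1/2}\Phi_i|\asymp m_n$.
\item[(b)] \eqref{L} implies \eqref{H}, and \eqref{H} implies $(|\phi_{n,i}|+|\Phi_{n,i}|)/\sigma_n\to0$ for each $i$.
\item[(c)] If \eqref{H} fails, then along a subsequence $w_{n,k}/\sigma_n\to\omega_k$ and $\Phi_{n,k}/\sigma_n\to\Psi_k$ for all $k$. Neither limit sequence vanishes identically, $|\omega_k|\lesssim1/\eta_k$, $\sum_k|\Psi_k|^2<\infty$, and
\begin{equation}\label{rec}
\Psi_k/\eta_k=\omega_k\I+(\I-\eta_{k+1}A)\Psi_{k+1}/\eta_{k+1}.
\end{equation}
\end{enumerate}
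\end{lemma}

For $k\ge i$ let $x_k^{i,x}$ be the SGD sequence started from $x$ at time $i$.

\begin{lemma}\label{lem:mom}
If \eqref{mom} holds for some $p\ge2$, then uniformly in $x,x'$,
\[
\|x_k^{i,x}-x_k^{i,x'}\|_p\lesssim\kappa_{i,k}|x-x'|,\qquad
\|x_k^{i,x}\|_p\lesssim\kappa_{i,k}|x|+\sqrt{\eta_k},\qquad
\|x_{k-1}\|_p\lesssim\sqrt{\eta_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
There are finite constants $\varepsilon_N\to0$ such that, for every $N\ge0$ and every square-summable sequence of deterministic matrices $B_i$,
\[
\Big\|\sum_{i>N}B_ir_i\Big\|\le\varepsilon_N\Big(\sum_{i>N}|B_i|^2\Big)^{1/2}.
\]
\end{lemma}

We also use the following form of the theorem of \citet{Cramer}. \emph{If $X_n$ and $X_n'$ are independent, $X_n\toD X$, and $X_n+X_n'$ has a Gaussian limit, then $X$ is Gaussian.} Indeed, $X_n'$ is tight, so the limit is a convolution with the law of $X$ as a factor. Cram\'er's theorem then applies to every one-dimensional projection.

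\subsection{Proof of Theorem~\ref{thm:LF}}

Put $B_{n,i}=V_n^{-1/2}\Phi_{n,i}$, so that $\sum_i|B_{n,i}|^2\lesssim1$. Under \eqref{H}, $B_{n,i}\to0$ for each $i$. Lemma~\ref{lem:lin} then gives $\limsup_n\|\sum_iB_{n,i}r_i\|\lesssim\varepsilon_N$ for every $N$, so this upper limit is zero. By \eqref{dec}, for every fixed $N\ge0$,
\begin{equation}\label{equiv}
\Big\|Z_n+\sum_{i>N}B_{n,i}\zeta_i\Big\|\to0 .
\end{equation}

(i) The sum in \eqref{equiv} is independent of $\F_N$, and its covariance tends to $\I$. It is Gaussian if $\zeta$ is. Under \eqref{L} it satisfies the Lindeberg condition, because for $\epsilon>0$
\[
\sum_i\E\big[|B_{n,i}\zeta|^2\,1\{|B_{n,i}\zeta|>\epsilon\}\big]\lesssim\E\big[|\zeta|^2\,1\{Cm_n|\zeta|>\epsilon\}\big]\to0 .
\]
In both cases $Z_n\toD\N(0,\I)$ conditionally on any event of positive probability in $\F_N$.

(ii) Suppose \eqref{L} fails. Along a subsequence, choose $i_n$ with $|B_{n,i_n}|$ bounded away from zero. By \eqref{H}, $i_n\to\infty$, so $|\Phi_{n,i_n}-\phi_{n,i_n}\I|=o(\sigma_n)$ by Lemma~\ref{lem:coef}(a). Along a further subsequence, $\Phi_{n,i_n}/\sigma_n\to t\I$ with $t\ne0$, and $\sigma_nV_n^{-1/2}\to\Gamma$ with $\Gamma$ invertible. By \eqref{equiv}, $\sum_iB_{n,i}\zeta_i$ has a Gaussian limit. Its term of index $i_n$ is independent of the others and converges in law to $t\Gamma\zeta$. Hence $\zeta$ is Gaussian, a contradiction.

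(iii) Suppose \eqref{H} fails, and take the subsequence of Lemma~\ref{lem:coef}(c). By Lemma~\ref{lem:lin}, the linear map $(B_i)\mapsto\sum_iB_i(\zeta_i+r_i)$ is bounded from $\ell^2$ to $L^2$, hence weakly continuous. Therefore $-\sigma_n^{-1}V_n^{1/2}Z_n$ converges weakly in $L^2$ to
\[
X=\sum_i\Psi_i(\zeta_i+r_i).
\]
The $Z_n$ are bounded in $L^2$, so mixing gives $\E(Z_n1_E)\to0$ for all $E\in\bigcup_N\F_N$. Thus $\E(X1_E)=0$ for these events, and $X=0$ almost surely. For every $N$,
\begin{align*}
0=\|X-\E(X|\F_N)\|&\ge\Big\|\sum_{i>N}\Psi_i\zeta_i\Big\|-\Big\|\sum_{i>N}\Psi_ir_i\Big\|\\
&\ge\big(\lambda_{\min}(S)^{1/2}-\varepsilon_N\big)\Big(\sum_{i>N}|\Psi_i|^2\Big)^{1/2}.
\end{align*}
So there is a last index $k$ with $\Psi_k\ne0$, and $\Psi_k=\eta_k\omega_k\I$ by \eqref{rec}. Then
\[
0=X-\E(X|\F_{k-1})=\eta_k\omega_k\{\nabla f(x_{k-1},\xi_k)-\nabla F(x_{k-1})\},
\]
which contradicts nondegeneracy. \qed

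\subsection{Proof of Theorem~\ref{thm:BE}}

Write $m=m_n$. Lemma~\ref{lem:lin} gives $\|\sum_iV_n^{-1/2}\Phi_ir_i\|\lesssim m\sqrt N+\varepsilon_N$ for every $N$. Choosing $N$ first, we find a constant $m_*>0$ such that this norm is at most $1/2$ when $m\le m_*$. Then $\Sigma_n\succeq V_n/4$ by \eqref{dec}. Both \eqref{BE} and \eqref{BE*} are trivial for $m>m_*$, so assume $m\le m_*$. Set
\[
W=\Sigma_n^{-1/2}(\tilde x_n-\E\tilde x_n),\quad B_i=\Sigma_n^{-1/2}\Phi_i,\quad b_i=|B_i|,\quad a_i=\{b_i^2+(Kb^2)_i\}^{1/2},
\]
where the constant $c$ in $K$ is small enough for all the bounds below. By Lemmas~\ref{lem:ker} and~\ref{lem:coef},
\begin{equation}\label{a}
\max_ia_i\lesssim m,\qquad\sum_ia_i^2\lesssim1,\qquad(Kb)_i\lesssim a_i .
\end{equation}

\medskip\noindent\emph{Step 1: regularity of the martingale increments.}
Let $h_i(x)=\sum_{k>i}B_k\E R(x_{k-1}^{i,x})$ and $x_+=x-\eta_i\nabla f(x,\xi)$. By \eqref{dec} and the Markov property, $\E(W|\F_i)-\E(W|\F_{i-1})=g_i(x_{i-1},\xi_i)$, where
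\[
g_i(x,\xi)=-B_i\{\nabla f(x,\xi)-\nabla F(x)\}-\{h_i(x_+)-\E h_i(x_+)\}.
\]
With $\Lambda_i(x,x')=1+(|x|^2+|x'|^2)/\eta_i$, we claim that
\begin{equation}\label{g}
\|g_i(x,\xi)\|_p\lesssim a_i(1+|x|),\qquad
\|g_i(x,\xi)-g_i(x',\xi)\|\lesssim a_i\Lambda_i(x,x')|x-x'| .
\end{equation}
By Lemma~\ref{lem:mom} and \eqref{a}, $h_i$ is Lipschitz with constant $Ca_i/\eta_i$. This proves the first bound. The second needs an extra factor $\eta_i$, which we gain by splitting $h_i$ into a smooth part and a part with a small local Lipschitz constant.

Let $R_0=\chi R$, where $\chi$ is smooth, equals one near $0$, and has compact support inside the neighborhood of Assumption~\ref{as4}. Then $\nabla R_0$ is bounded and Lipschitz, and $\nabla R_0(0)=0$. The function $R_1=R-R_0$ is Lipschitz and vanishes near $0$. Consequently
\begin{equation}\label{R}
|R(u)-R(u')|\lesssim(|u|+|u'|)|u-u'|,\qquad |R_1(u)-R_1(u')|\lesssim(|u|^2+|u'|^2)|u-u'| .
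\end{equation}
Integrating $\nabla R_0$ along the segments $[u',u]$ and $[v',v]$ gives
\begin{multline}\label{four}
|R_0(u)-R_0(u')-R_0(v)+R_0(v')|\\
\lesssim(|u|+|u'|)\,|u-u'-v+v'|+(|u-v|+|u'-v'|)\,|v-v'| .
\end{multline}

Fix $i,x,x'$ and put $\rho=|x|+|x'|+\sqrt{\eta_i}$. For $k\ge i$ let
\[
u_k=x_k^{i,x},\qquad v_k=v_k(x)=Y_i^kx-\sum_{j=i+1}^k\eta_jY_j^k\zeta_j,
\]
and define $u_k',v_k'$ in the same way from $x'$. Then $\|u_k\|_p+\|u_k'\|_p\lesssim\rho$, both $\|u_k-u_k'\|_p$ and $|v_k-v_k'|$ are at most $C\kappa_{i,k}|x-x'|$, and
\[
u_k-v_k=-\sum_{j=i+1}^k\eta_jY_j^k\{D(u_{j-1},\xi_j)+R(u_{j-1})\}.
\]
Use orthogonality for the terms in $D$, and \eqref{R} with the triangle inequality for the terms in $R$. Since $\kappa_{i,j}\kappa_{j,k}=\kappa_{i,k}$, Lemma~\ref{lem:ker} gives
\begin{align*}
\|u_k-v_k\|+\|u_k'-v_k'\|&\lesssim\sqrt{\eta_k}\,\rho+\rho^2\lesssim\rho^2,\\
\|u_k-u_k'-v_k+v_k'\|&\lesssim\Big\{\Big(\sum_{j=i+1}^k\eta_j^2\Big)^{1/2}+\rho\sum_{j=i+1}^k\eta_j\Big\}\kappa_{i,k}|x-x'|
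\lesssim\rho\,\kappa_{i,k}^{1/2}|x-x'| .
\end{align*}
By \eqref{R}, \eqref{four} and H\"older's inequality, after halving $c$,
\[
\E|R(u_k)-R(u_k')-R_0(v_k)+R_0(v_k')|\lesssim\rho^2\kappa_{i,k}|x-x'| .
\]
Define $h_i^0(x)=\sum_{k>i}B_k\E R_0(v_{k-1}(x))$ and $h_i^1=h_i-h_i^0$. The last display and \eqref{a} yield
\[
|h_i^1(x)-h_i^1(x')|\lesssim(a_i/\eta_i)\rho^2|x-x'|\lesssim a_i\Lambda_i(x,x')|x-x'| .
\]
Since $v_k(x)$ is affine in $x$, both the supremum and the Lipschitz constant of $\nabla h_i^0$ are at most $Ca_i/\eta_i$.

We now check the second bound in \eqref{g} term by term. It is clear for the term containing $B_i$. For $h_i^1$ it follows from $\|\Lambda_i(x_+,x_+')\|_4\lesssim\Lambda_i(x,x')$, which uses $p\ge8$, and $\|x_+-x_+'\|_4\lesssim|x-x'|$. For $h_i^0$, the centering lets us subtract the constant $h_i^0(x)$, and
\[
h_i^0(x_+)-h_i^0(x)=-\eta_i\int_0^1\nabla h_i^0\big(x-t\eta_i\nabla f(x,\xi)\big)\nabla f(x,\xi)\,dt .
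\]
When $x$ is replaced by $x'$, the right side changes in $L^2$ by at most $Ca_i(1+|x|)|x-x'|$. Since $1+|x|\lesssim\Lambda_i(x,x')$, this proves \eqref{g}.

\medskip\noindent\emph{Step 2: resampling.}
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and $\mathscr G_k=\sigma(\xi_j,\xi_j':j\le k)$. A superscript $(i)$ means that $\xi_i$ is replaced by $\xi_i'$. Abbreviate $g_k=g_k(x_{k-1},\xi_k)$ and put
\[
\Delta_i=W-W^{(i)},\qquad M_i=g_i-g_i^{(i)},\qquad L_i=-B_i(\zeta_i-\zeta_i^{(i)}),\qquad T=\frac12\sum_i\Delta_iM_i^\top .
\]
Since $W=\sum_kg_k$, we have $\Delta_i=M_i+\sum_{k>i}(g_k-g_k^{(i)})$ and $M_i=\E(\Delta_i|\mathscr G_i)$. Lemma~\ref{lem:mom} and \eqref{g} give, for $k>i$,
\begin{equation}\label{coup}
\|M_i\|_p\lesssim a_i,\qquad\|x_{k-1}-x_{k-1}^{(i)}\|_p\lesssim\eta_i\kappa_{i,k},\qquad\|\Lambda_k(x_{k-1},x_{k-1}^{(i)})\|_4\lesssim1 .
\end{equation}
We claim that
\begin{equation}\label{T}
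\E T=\I,\qquad\|T-\I\|\lesssim m,\qquad\|\Delta_i-L_i\|_{p/2}+\|M_i-L_i\|_{p/2}\lesssim\sqrt{\eta_i}\,a_i .
\end{equation}

Let $q_k(x)=\E g_k(x,\xi)g_k(x,\xi)^\top$, so that $\sum_k\E q_k(x_{k-1})=\I$. Then
\begin{align*}
2(T-\I)={}&\sum_k\{M_kM_k^\top-2q_k(x_{k-1})\}+\sum_k\sum_{i<k}(g_k-g_k^{(i)})M_i^\top\\
&+2\sum_k\{q_k(x_{k-1})-\E q_k(x_{k-1})\}.
\end{align*}
The first two sums over $k$ consist of martingale differences for $(\mathscr G_k)$, so $\E T=\I$. In the first, the $k$th term has $L^2$ norm at most $Ca_k^2\lesssim ma_k$. In the second, condition on $\mathscr G_{k-1}$ and use \eqref{g}, \eqref{coup} and H\"older's inequality with exponents $4,8,8$. The $k$th term has $L^2$ norm at most $Ca_k\sum_{i<k}\eta_i\kappa_{i,k}a_i\lesssim ma_k$. By \eqref{a}, both sums are $O(m)$ in $L^2$.

For the third sum, \eqref{g} gives
\[
|q_k(x)-q_k(x')|\lesssim a_k^2(1+|x|+|x'|)\Lambda_k(x,x')|x-x'| .
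\]
Hence $\|q_k(x_{k-1})-q_k(x_{k-1}^{(i)})\|\lesssim a_k^2\eta_i\kappa_{i,k}$ for $k>i$. By the Efron--Stein inequality, the squared $L^2$ norm of the third sum is at most
\[
C\sum_i(Ka^2)_i^2\lesssim\sum_ka_k^4\lesssim m^2 .
\]

To prove the last part of \eqref{T}, use \eqref{dec} to write
\[
L_i-\Delta_i=B_i(D_i-D_i^{(i)})+\sum_{k>i}B_k(D_k-D_k^{(i)})+\sum_{k>i}B_k\{R(x_{k-1})-R(x_{k-1}^{(i)})\}.
\]
Apply Lemma~\ref{lem:mom} to the first term, Burkholder's inequality and \eqref{coup} to the second, and \eqref{R} and \eqref{coup} to the third. Up to constants, their $L^{p/2}$ norms are at most $\sqrt{\eta_i}\,b_i$, $\sqrt{\eta_i}\,(Kb^2)_i^{1/2}$ and $\sqrt{\eta_i}\,(Kb)_i$. This bounds $\Delta_i-L_i$, and conditioning on $\mathscr G_i$ bounds $M_i-L_i$.

We shall also need $Q=\sum_i|M_i||\Delta_i|^3$. We have $Q\lesssim Q_1+Q_2$, where
\[
Q_1=\sum_i|L_i|^4,\qquad Q_2=\sum_i(|\Delta_i-L_i|^4+|M_i-L_i|^4).
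\]
The $L_i$ are independent. Also $\eta_i^2\lesssim i^{-4/p}$ and $4/p\le1/2$. Splitting the sum at $i=m^{-2}$ and using \eqref{a} gives $\sum_ii^{-4/p}a_i^2\lesssim m^{8/p}$. Therefore
\begin{equation}\label{Q}
\E Q_1\lesssim m^2,\qquad\|Q_1-\E Q_1\|\lesssim m^3,\qquad\|Q_2\|_{p/8}\lesssim\sum_i\eta_i^2a_i^4\lesssim m^{2+8/p}.
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian interpolation.}
Let $Z\sim\N(0,\I)$ and $\delta=\dc(W,Z)$. We may assume $\delta\ge m$. For a convex Borel set $\mathcal C\ne\emptyset,\R^d$ let $\psi_s(w)=\P(\sqrt{1-s}\,w+\sqrt s\,Z\in\mathcal C)$. We use two known facts. The first is the smoothing inequality
\begin{equation}\label{smooth}
\delta\le\tfrac43\sup_{\mathcal C}|\E\psi_t(W)-\P(Z\in\mathcal C)|+C_d\sqrt t,\qquad0<t\le\tfrac12;
\end{equation}
see \citet{Gotze} and \citet[Lemma~2.2]{SY}. The second is that $\P(\dist(Z,\partial\mathcal C)\le r)\le C_dr$ for all convex $\mathcal C$ and $r>0$ \citep{Ball}. Take $C_d\ge1$ and $\sqrt t=\delta/(2C_d)$. Then $m\le\delta\lesssim\sqrt s$ for $s\ge t$. All constants below are independent of $\mathcal C$, $s$ and $t$.

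Put $\rho_s(w)=\dist(\sqrt{1-s}\,w,\partial\mathcal C)$ and $G_s(w)=(1+\rho_s(w)/\sqrt s)^{-2}\le1$. The set $\{\rho_s\le r\}$ is the difference of two nested convex sets, so $\P(\rho_s(W)\le r)\lesssim r+\delta$ for $s\le1/2$. Thus, for $t\le s\le1/2$,
\[
\E G_s(W)=\int_0^\infty2(1+y)^{-3}\,\P(\rho_s(W)\le y\sqrt s)\,dy\lesssim\sqrt s .
\]
This bound is trivial for $s>1/2$. Since $G_s\le1$, we obtain
\begin{equation}\label{G}
\|G_s(W)\|_q\lesssim s^{1/(2q)},\qquad t\le s<1,\quad1\le q\le\infty .
\end{equation}

Differentiating the Gaussian density gives
\[
\nabla^j\psi_s(w)=\Big(\frac{1-s}s\Big)^{j/2}\E\big[1_{\mathcal C}(\sqrt{1-s}\,w+\sqrt s\,Z)H_j(Z)\big],
\]
where the Hermite tensor $H_j(Z)$ has mean zero for $j\ge1$. The indicator is constant on the event $\sqrt s\,|Z|<\rho_s(w)$. Subtracting that constant shows that
\[
|\nabla^2\psi_s|\lesssim(1-s)s^{-1}G_s,\qquad|\nabla^4\psi_s|\lesssim(1-s)s^{-2}G_s .
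\]
Consider the error of the trapezoid rule,
\[
\mathcal E_s(w,u)=\nabla\psi_s(w)-\nabla\psi_s(w-u)-\tfrac12\{\nabla^2\psi_s(w)+\nabla^2\psi_s(w-u)\}u .
\]
It satisfies
\begin{equation}\label{trap}
|\mathcal E_s(w,u)|\lesssim(1-s)s^{-2}G_s(w)|u|^3 .
\end{equation}
Indeed, if $2|u|\le\sqrt s+\rho_s(w)$, then $G_s\le4G_s(w)$ on the segment $[w-u,w]$, and we use the bound on $\nabla^4\psi_s$. Otherwise $1\le4|u|^2G_s(w)/s$, and we use $|\mathcal E_s(w,u)|\lesssim(1-s)s^{-1}|u|$.

Given $(\xi_j)_{j\ge1}$, the vector $g_i^{(i)}$ has mean zero. Exchanging $\xi_i$ and $\xi_i'$ maps $(W,W^{(i)},M_i)$ to $(W^{(i)},W,-M_i)$. These two facts give
\begin{align*}
2\E\, g_i^\top\nabla\psi_s(W)&=\E\,M_i^\top\{\nabla\psi_s(W)-\nabla\psi_s(W^{(i)})\},\\
\E\,M_i^\top\nabla^2\psi_s(W^{(i)})\Delta_i&=\E\,M_i^\top\nabla^2\psi_s(W)\Delta_i .
\end{align*}
Summing over $i$,
\[
\E\,W^\top\nabla\psi_s(W)=\E\tr\{\nabla^2\psi_s(W)T\}+\frac12\sum_i\E\,M_i^\top\mathcal E_s(W,\Delta_i).
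\]
The function $\psi_s$ solves $2(1-s)\partial_s\psi_s=\tr\nabla^2\psi_s-w^\top\nabla\psi_s$. By \eqref{T}, \eqref{Q}, \eqref{G}, \eqref{trap} and H\"older's inequality, for $t\le s<1$,
\begin{align*}
\Big|\frac d{ds}\E\psi_s(W)\Big|&\lesssim s^{-1}\E\{G_s(W)|T-\I|\}+s^{-2}\E\{G_s(W)Q\}\\
&\lesssim ms^{-3/4}+s^{-2}\big(m^2s^{1/2}+m^3s^{1/4}+m^{2+8/p}s^{1/2-4/p}\big)\\
&\lesssim ms^{-3/4}+m^2s^{-3/2}.
\end{align*}
The last line uses $m\lesssim\sqrt s$. Integrate over $[t,1]$, note that $\psi_1=\P(Z\in\mathcal C)$, and apply \eqref{smooth}. This gives $\delta\le C(m+m^2/\delta)+\delta/2$. Since $\delta\ge m$, we conclude that $\delta\lesssim m$. The distance $\dc$ is affine invariant, so \eqref{BE} follows.

\medskip\noindent\emph{Step 4: change of mean and covariance.}
Lemmas~\ref{lem:coef}(a) and~\ref{lem:ker}(c) give $\sum_i\eta_ib_i\lesssim\tau_n$. By \eqref{R}, $|\beta_i|\lesssim\eta_i$, so \eqref{dec} gives $|\Sigma_n^{-1/2}\E\tilde x_n|\lesssim m+\tau_n$. Next, $\Sigma_n^{-1/2}V_n\Sigma_n^{-1/2}=\frac12\sum_i\E L_iL_i^\top$. By \eqref{T}, the distance of this matrix from $\E T=\I$ is at most
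\[
C\sum_i\sqrt{\eta_i}\,a_i^2\lesssim\sum_i\sqrt{\eta_i}\,b_i^2\le\sum_i(b_i^3+\eta_ib_i)\lesssim m+\tau_n .
\]
The total variation distance between $\N(z,\Gamma)$ and $\N(0,\I)$ is at most $C(|z|+|\Gamma-\I|)$. Hence \eqref{BE*} follows from \eqref{BE}. Finally, for $\alpha>1/2$ and any value of $m$, the Cauchy--Schwarz inequality gives
\[
\tau_n\le m\sum_{i\le m^{-2}}\eta_i+\Big(\sum_{i>m^{-2}}\eta_i^2\Big)^{1/2}\lesssim m^{2\alpha-1},
\]
and $m\le m^{2\alpha-1}$ because $m\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:center}}

(i) Sufficiency is clear. Conversely, let $z_n=V_n^{-1/2}\E\tilde x_n$ and suppose $Z_n+z_n\toD\N(0,\I)$. The $Z_n$ are bounded in $L^2$ by Lemma~\ref{lem:lin}, so tightness forces $z_n$ to be bounded. Then $Z_n+z_n$ is uniformly integrable, and $z_n=\E(Z_n+z_n)\to0$.

(ii) By \eqref{dec}, for every $N$,
\[
\frac{|\E\tilde x_n|}{\sigma_n}\lesssim m_n\Big(1+\sum_{k\le N}|\beta_k|\Big)+\Big(\sum_{k>N}|\beta_k|^2\Big)^{1/2}.
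\]
If the series converges, \eqref{L} therefore implies \eqref{clt*}, by part (i) and Theorem~\ref{thm:LF}(i).

Suppose the series diverges. Then $A$ has a unit eigenvector $v$, with eigenvalue $\lambda$, such that the bounded numbers $t_k=\max(v^\top\beta_k,0)$ satisfy $s_n^2:=\sum_{k\le n}t_k^2\to\infty$. For large $n$, use \eqref{inv} to choose weights with $\phi_{n,k}(\lambda)=\theta_nt_k$ for $k\le n$. The second identity in \eqref{inv} lets us choose $\theta_n>0$ so that the weights sum to one. By Lemma~\ref{lem:coef}(a), $\sigma_n\asymp\theta_ns_n$ and $m_n\lesssim1/s_n\to0$. But \eqref{dec} gives $v^\top\E\tilde x_n=-\theta_ns_n^2+O(\sigma_n)$. So $|\E\tilde x_n|/\sigma_n\to\infty$, and \eqref{clt*} fails.

(iii) Since $R$ is Lipschitz, the bound $|R(x)|\lesssim|x|^{1+\gamma}$ holds globally. Lemma~\ref{lem:mom} gives $|\beta_k|^2\lesssim k^{-\alpha(1+\gamma)}$, which proves the first claim.

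For the second, take $d=1$, $\P(\xi=\pm1)=1/2$ and
\[
\nabla f(x,\xi)=x+\tfrac14\min(|x|^{1+\gamma},1)+\xi .
\]
Assumptions~\ref{as1} and~\ref{as2} hold with $\mu=1/2$ and $A=S=1$. By Proposition~\ref{prop:ex}(ii), the last iterate satisfies \eqref{L} and has $\sigma_k\gtrsim\sqrt{\eta_k}$. Every interval of length one has standard Gaussian measure below $0.4$. Theorem~\ref{thm:LF}(i) thus gives $\P(|x_k|\ge\sigma_k/2)\ge1/2$ for large $k$. Hence $\beta_k\ge0$ for all $k$, and $\beta_k\gtrsim k^{-\alpha(1+\gamma)/2}$ for large $k$.

Now take uniform weights. Since $\eta_1=1$, we have $0\le\phi_{n,k}\lesssim1/n$ and $\sum_k\phi_{n,k}=1$, so $\sigma_n\asymp m_n\asymp n^{-1/2}$. For large $n$,
\[
-\E\tilde x_n=\sum_k\phi_{n,k}\beta_k\gtrsim n^{-\alpha(1+\gamma)/2}\gtrsim\sigma_n .
\]
By part (i), \eqref{clt*} fails. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}

In (i) and (ii) it suffices to prove \eqref{H}, by Theorem~\ref{thm:LF}(ii) and Proposition~\ref{prop:ex}(ii) respectively. Suppose \eqref{H} fails and take the limits $\omega_k,\Psi_k$ of Lemma~\ref{lem:coef}(c). We may also assume that $\sigma_nV_n^{-1/2}$ has an invertible limit.

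(i) Here $r_k=0$. Cram\'er's theorem shows that each $\Psi_k\zeta$ is Gaussian, so each $\Psi_k$ is singular. Let $J_k$ be the smallest interval containing the eigenvalues of $\Psi_k/\eta_k$, and let $|J_k|$ be its length. Then $0\in J_k$. All matrices in \eqref{rec} are functions of $A$, and $0\preceq\I-\eta_{k+1}A\preceq(1-\mu\eta_{k+1})\I$ for large $k$. For these $k$, \eqref{rec} gives
\[
J_k\subset\omega_k+(1-\mu\eta_{k+1})J_{k+1}.
\]
Iterating, $|J_k|\lesssim\kappa_{k,l}|J_l|\lesssim\kappa_{k,l}/\eta_l\to0$ as $l\to\infty$. So $\Psi_k=0$ for large $k$. By \eqref{rec}, the last nonzero $\Psi_k$ is a multiple of $\I$. It is invertible, a contradiction.

(ii) By Theorem~\ref{thm:center}(i), $\sigma_n^{-1}\sum_kw_{n,k}\E x_k^{0,x}\to0$ for every $x$. Subtract the same relation for $x=0$. The terms are then dominated by the summable sequence $C|x|\kappa_{0,k}/\eta_k$, so
\begin{equation}\label{zero}
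\sum_k\omega_k\big(\E x_k^{0,x}-\E x_k^{0,0}\big)=0\quad\text{for all }x .
\end{equation}
Let $A_\infty v=\lambda v$ with $v\ne0$. For every $\epsilon>0$ we have $|\nabla F(x)-A_\infty x|\le\epsilon|x|+C_\epsilon$, and $\|x_k^{0,tv}\|\lesssim1+t$ for $t>0$. Induction on $k$ gives
\[
t^{-1}\E x_k^{0,tv}\to\prod_{j\le k}(1-\lambda\eta_j)\,v\qquad(t\to\infty).
\]
Put $x=tv$ in \eqref{zero} and divide by $t$. Dominated convergence gives $\sum_k\omega_k\prod_{j\le k}(1-\lambda\eta_j)=0$. This is impossible, because the products are positive and the $\omega_k$ are nonnegative and not all zero.

(iii) Let $\varphi$ be the standard normal density and $a(x)=(\cos x-e^{-1/2})/2$. Choose a smooth, odd, compactly supported $b\not\equiv0$ with $|b|\le1/2$ and $\int yb(y)\varphi(y)\,dy=0$. For each $x$, the function $y\mapsto\{1+a(x)b(y)\}\varphi(y)$ is a density with mean $0$ and variance $1$. It is not Gaussian at $x=0$. Let $e(x,\cdot)$ be its quantile function, and let $\xi$ be uniform on $(0,1)$. Implicit differentiation gives
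\[
\partial_xe=-\frac{a'(x)\int_{-\infty}^eb\varphi}{\{1+a(x)b(e)\}\varphi(e)} .
\]
This is bounded, since the integral vanishes for $e$ outside a compact set. So the loss with $\nabla f(x,\xi)=x-e(x,\xi)$ satisfies Assumptions~\ref{as1} and~\ref{as2}, with $A=S=1$ and nondegenerate noise.

For $n\ge2$ take $w_{n,1}=1-1/\eta_2$, $w_{n,2}=1/\eta_2$ and all other weights zero. Then $\phi_{n,2}=1$ and the other $\phi_{n,i}$ vanish, so $V_n=m_n=1$. Moreover $x_1=e(x_0,\xi_1)$ and $\tilde x_n=e(x_1,\xi_2)$. The density of $\tilde x_n$ is $\{1+b(y)\E a(x_1)\}\varphi(y)$, and
\[
\E a(x_1)=\int a\varphi+a(x_0)\int ab\varphi=0 .
\]
Thus $\tilde x_n$ is exactly standard normal for every $x_0$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

(i) By \eqref{inv}, $1\lesssim\sum_i|\phi_i|\le\sqrt n\,\sigma_n$. Also $|\phi_i|\lesssim(K|w|)_i\lesssim\max_k|w_k|$.

(ii) Let $i\le n$ be large and $i-i^\alpha\le j\le i$. Then $\eta_l\le1/2$ for $l\ge j$, so nonnegativity of the weights gives
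\[
\phi_j\ge\frac{\eta_j}{\eta_i}\prod_{l=j+1}^i(1-\eta_l)\,\phi_i\gtrsim\phi_i\ge0 .
\]
Hence $\sigma_n^2\gtrsim i^\alpha\phi_i^2$. This bound is trivial for bounded $i$. With Lemma~\ref{lem:coef}(b), it shows that \eqref{H} and \eqref{L} are equivalent. If $w_k=0$ for $k<N$, then for $i<N$ Lemma~\ref{lem:ker}(a) gives $|\phi_i|\lesssim(\eta_i/\eta_N)\kappa_{i,N}|\phi_N|\lesssim|\phi_N|$. Thus $m_n\lesssim N^{-\alpha/2}$. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:ker}}

Put $t_j=j^{1-\alpha}$, so that $t_j-t_{j-1}\asymp\eta_j\lesssim1$. Part (a) follows from $(k/i)^{1-\alpha}\le1+t_k-t_i$ and $\sum_{j=i+1}^k\eta_j\lesssim t_k-t_i$. Comparison with an integral gives $\sum_{j\ge1}\eta_je^{-c|t_j-t_k|/2}\lesssim1$ uniformly in $k$. Part (b) follows, using (a) to absorb ratios of step sizes.

By (b), the matrix of $K$ has bounded row and column sums. So $K$ is bounded on $\ell^1$ and $\ell^\infty$, and on $\ell^2$ by Schur's test. The weighted bound in (c) follows from (b) by exchanging the order of summation. The last bound follows from (b) and the Cauchy--Schwarz inequality. \qed

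\subsection{Proof of Lemma~\ref{lem:coef}}

(a) Let $\lambda,\lambda'$ belong to the finite set formed by $1$ and the eigenvalues of $A$. Equating the two expressions \eqref{inv} for $w_k$ and solving backwards from $k=n$ gives
\[
\phi_i(\lambda)-\phi_i(\lambda')=(\lambda'-\lambda)\,\eta_i\sum_{k>i}\Big\{\prod_{j=i+1}^{k-1}(1-\lambda\eta_j)\Big\}\phi_k(\lambda').
\]
Thus $|\phi_i(\lambda)-\phi_i(\lambda')|\lesssim(K|\phi(\lambda')|)_i$, and the roles of $\lambda$ and $\lambda'$ can be exchanged. By Lemma~\ref{lem:ker}(c), the sequences $\phi(\lambda)$ and $\phi(\lambda')$ have comparable $\ell^2$ norms and comparable $\ell^\infty$ norms. Taking $\lambda'=1$ gives the first two assertions. The rest follows because $V_n$ lies between $\lambda_{\min}(S)\sum_i\Phi_i^2$ and $\lambda_{\max}(S)\sum_i\Phi_i^2$, and $\sum_i\Phi_i^2$ has eigenvalues $\sum_i\phi_i(\lambda)^2$.

(b), (c) By \eqref{inv}, $|w_{n,k}|/\sigma_n\lesssim m_n/\eta_k$, so \eqref{L} implies \eqref{H}. Suppose $w_{n,k}/\sigma_n\to\omega_k$ for all $k$ along a subsequence. Since $\sum_{k\ge i}\kappa_{i,k}/\eta_k<\infty$, dominated convergence gives
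\[
\Phi_{n,i}/\sigma_n\to\Psi_i=\eta_i\sum_{k\ge i}\omega_kY_i^k,
\]
and likewise for $\phi_{n,i}$. The case $\omega=0$ completes (b). If \eqref{H} fails, a diagonal argument gives such a subsequence with $\omega\ne0$. The formula for $\Psi_i$ gives \eqref{rec}, and hence $\Psi\ne0$. Fatou's lemma gives square summability. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

If $p\ge2$ and $\E(U|X)=0$, then $\|X+U\|_p^2\le\|X\|_p^2+(p-1)\|U\|_p^2$ \citep{Rio}. The vector case follows from the scalar case by taking inner products with an independent standard Gaussian vector. Strong convexity and the Lipschitz property of $\nabla F$ give
\begin{equation}\label{contr}
|x-x'-\eta\{\nabla F(x)-\nabla F(x')\}|^2\le(1-2\mu\eta+C\eta^2)|x-x'|^2 .
\end{equation}
With $u_k=x_k^{i,x}$ and $u_k'=x_k^{i,x'}$, we obtain
\begin{align*}
\|u_k-u_k'\|_p^2&\le(1-2\mu\eta_k+C\eta_k^2)\|u_{k-1}-u_{k-1}'\|_p^2,\\
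\|u_k\|_p^2&\le(1-2\mu\eta_k+C\eta_k^2)\|u_{k-1}\|_p^2+C\eta_k^2 .
\end{align*}
The common factor is at most $e^{-\mu\eta_k}$ for all but finitely many $k$. Iterate and use Lemma~\ref{lem:ker}(b). The last bound of the lemma follows from $\kappa_{0,k}\lesssim\sqrt{\eta_k}$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}

We first show that
\begin{equation}\label{small}
\|R(x_k)\|=o(\sqrt{\eta_k}).
\end{equation}
Let $y_k=-\sum_{j\le k}\eta_jY_j^k\zeta_j$ and fix $0<\epsilon<1$. Split $\zeta$ into a bounded centered part and a centered part of $L^2$ norm at most $\epsilon$. This splits $y_k$ into $y_k'+y_k''$. Burkholder's inequality and Lemma~\ref{lem:ker}(b) give
\[
\|y_k'\|\le C\sqrt{\eta_k},\qquad\|y_k'\|_4\le C_\epsilon\sqrt{\eta_k},\qquad\|y_k''\|\le C\epsilon\sqrt{\eta_k},
\]
where $C$ does not depend on $\epsilon$. The function $R$ is Lipschitz, and $|R(x)|\le\epsilon|x|+C_\epsilon|x|^2$ by differentiability at $0$. Hence $\|R(y_k)\|\le C\epsilon\sqrt{\eta_k}+C_\epsilon\eta_k$, and so $\|R(y_k)\|=o(\sqrt{\eta_k})$.

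The difference $z_k=x_k-y_k$ satisfies
\[
z_k=z_{k-1}-\eta_k\{\nabla F(x_{k-1})-\nabla F(y_{k-1})\}-\eta_kR(y_{k-1})-\eta_kD_k .
\]
The last term is orthogonal to the others, and $\|D_k\|^2\lesssim\eta_k$. By \eqref{contr} and Young's inequality, for large $k$,
\[
\|z_k\|^2\le(1-\mu\eta_k/2)\|z_{k-1}\|^2+C\eta_k\|R(y_{k-1})\|^2+C\eta_k^3 .
\]
The last two terms are $o(\eta_k^2)$. Iterating with Lemma~\ref{lem:ker}(b) gives $\|z_k\|^2=o(\eta_k)$. Since $R$ is Lipschitz, \eqref{small} follows.

It is enough to prove the lemma for finitely supported $(B_i)$. Put $b_i=|B_i|1\{i>N\}$. By orthogonality,
\[
\Big\|\sum_{i>N}B_iD_i\Big\|^2\lesssim\sup_{i>N}\eta_i\sum_ib_i^2 .
\]
Let $\bar R_i=R(x_{i-1})-\beta_i$ and $\nu_N=\sup_{i>N}\|\bar R_i\|/\sqrt{\eta_i}$. Then $\nu_N$ is finite and tends to zero by \eqref{small}. For $k\ge i$, Lemma~\ref{lem:mom} shows that $x\mapsto\E R(x_{k-1}^{i-1,x})$ is Lipschitz with constant $C\kappa_{i,k}$. Hence
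\[
\|\E(\bar R_k|\F_{i-1})\|\lesssim\kappa_{i,k}\|x_{i-1}\|\lesssim\kappa_{i,k}\sqrt{\eta_i}.
\]
Since $\bar R_i$ is $\F_{i-1}$-measurable, expanding the square gives
\[
\Big\|\sum_{i>N}B_i\bar R_i\Big\|^2\lesssim\nu_N\sum_i\sum_{k\ge i}b_i\eta_i\kappa_{i,k}b_k=\nu_N\sum_ib_i(Kb)_i\lesssim\nu_N\sum_ib_i^2 .
\]
As $r_i=D_i+\bar R_i$, the lemma follows. \qed

\end{document}
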